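# Clustering Motion by Interpolation

Claude

*Autonomous unpublished manuscript*

> "If you knew Time as well as I do," said the Hatter, "you wouldn't talk about wasting IT. It's HIM."
>
> Alice's Adventures in Wonderland, *Lewis Carroll*

**Abstract.** Har-Peled proved that points moving along polynomial curves of degree $\mu$ can be split into $k^{\mu+1}$ fixed clusters whose radii never exceed $2^{\mu+1}-1$ times the current optimal $k$-center radius. We give a short proof with no induction: cluster the points optimally at $\mu+1$ suitable times, take the common refinement, and apply Lagrange interpolation. This also lowers the factor to $\mu+1$.

The same argument gives the algorithmic form of the theorem. For $k=O(n^{1/8})$, we compute a static clustering of $n$ moving points, with at most $15k^{\mu+1}$ clusters and factor $3(\mu+1)$, in $O(nk)$ expected time.

## 1. Introduction

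A good clustering of moving points can soon become a bad one. One can repair it as the points move, or use extra clusters and choose them so that no repair is ever needed. This paper concerns the second approach.

***k*-Center Clustering.** For a finite set $X\subseteq\mathbb{R}^d$, let $r_{\rm opt}(X,k)$ be the least radius for which $k$ balls, centered anywhere, can cover $X$. The farthest-point algorithm of Gonzalez [G] approximates this radius within a factor of 2 in $O(|X|k)$ time.

**Clustering Motion.** Let $P$ be a set of $n$ points moving in $\mathbb{R}^d$ with *degree of motion* $\mu$. That is, each coordinate of the position $p[t]$ of a point $p\in P$ is a polynomial in $t$ of degree at most $\mu$. A *$(c,m,k)$-static clustering* is a partition of $P$ into at most $m$ sets, each of which fits, at every time $t\in\mathbb{R}$, in a ball of radius $c\cdot r_{\rm opt}(P[t],k)$.

The main theorem of Har-Peled [H] has two forms:

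- A $(2^{\mu+1}-1,\,k^{\mu+1},\,k)$-static clustering always exists [H, Lemma 3.7].
- For $k=O(n^{1/14})$, a $(3^{\mu+1}-1,\,(15k)^{\mu+1},\,k)$-static clustering can be computed in $O(nk)$ time [H, Theorem 4.8]. The algorithm is randomized, and the bound is on its expected time.

His proof is by induction on $\mu$. It clusters the points at a time when the optimal radius is smallest, and shifts the trajectories in each cluster so that they meet. It then divides out the common root and recurses on each of the $k$ new instances. The error caused by the shifts compounds from level to level. We know of no other proof. For the maintenance of a changing clustering see [GGH⁺] and [FM], and for static clustering under other objectives see [FO].

**Our Results.** In Section 2 we prove that a $(\mu+1,\,k^{\mu+1},\,k)$-static clustering always exists. A trajectory is determined by its positions at $\mu+1$ times, so points that share a cluster at each of these times cannot drift far apart. All that is needed is a good choice of times, and maximizing one explicit product provides it. No trajectory is modified and no auxiliary instance is formed.

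Maximizers of this product are known in approximation theory as *weighted Fekete points*. The bound on their Lagrange polynomials is classical (see [JWZ, Section 3.1]), and the same maximum-determinant principle underlies Auerbach bases and barycentric spanners [AK]. Our contribution is to apply it with the optimal clustering radius as the weight.

In Section 3 we compute a $(3(\mu+1),\,15k^{\mu+1},\,k)$-static clustering in $O(nk)$ expected time, for $k=O(n^{1/8})$. Here we keep two ideas from [H], distance signatures and sampling in rounds, and prove what we use of them. The recursion, the stabbing problem, and the Davenport–Schinzel envelopes of [H] are no longer needed. The separate results of [H] on stationary points are not our subject.

Section 4 contains some final remarks.

## 2. Static Clustering by Interpolation

In this section we prove the existence theorem. We write $\mathrm{r}(X)$ for the radius of the smallest ball containing $X$.

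**Definition 2.1.** Given a *weight* $w:\mathbb{R}\to(0,\infty)$, let

$$
\Phi(t_0,\dots,t_\mu)=\frac{\prod_{i<j}|t_i-t_j|}{w(t_0)\cdots w(t_\mu)}.
$$

A tuple $(t_0,\dots,t_\mu)$ of distinct times is *$\gamma$-stable* on a set $T\subseteq\mathbb{R}$ if replacing any one entry by any $t\in T$ multiplies $\Phi$ by at most $\gamma$.

**Lemma 2.2.** *Let $(t_0,\dots,t_\mu)$ be $\gamma$-stable on $T$, and let $U\subseteq P$ satisfy $\mathrm{r}(U[t_i])\le w(t_i)$ for every $i$. Then $\mathrm{r}(U[t])\le\gamma(\mu+1)\,w(t)$ for every $t\in T$.*

*Proof.* Let $L_i(t)=\prod_{j\ne i}(t-t_j)/(t_i-t_j)$. Replacing $t_i$ by $t$ multiplies $\Phi$ by exactly

$$
|L_i(t)|\,w(t_i)/w(t), \tag{1}
$$

so this quantity is at most $\gamma$ for $t\in T$. Let $c_i$ be the center of a ball of radius $w(t_i)$ containing $U[t_i]$. For every $p\in U$, Lagrange's formula gives $p[t]=\sum_i L_i(t)\,p[t_i]$. Hence

$$
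\Bigl\|\,p[t]-\sum_{i=0}^{\mu}L_i(t)\,c_i\Bigr\|\le\sum_{i=0}^{\mu}|L_i(t)|\,w(t_i)\le\gamma(\mu+1)\,w(t). \qquad\square
$$

**Theorem 2.3.** *Every finite set $P$ of moving points with degree of motion $\mu$ has a $(\mu+1,\,k^{\mu+1},\,k)$-static clustering.*

*Proof.* Suppose not. Then each of the finitely many partitions of $P$ into at most $k^{\mu+1}$ sets has a part $U$ and a time $t$ with

$$
\mathrm{r}(U[t])>(\mu+1)\,r_{\rm opt}(P[t],k).
$$

Choose one such inequality for each partition, and let $T$ be a finite set, of size at least $\mu+1$, containing the chosen times. For a small enough $\delta>0$, these inequalities remain true with $w(t)=r_{\rm opt}(P[t],k)+\delta$ in place of $r_{\rm opt}(P[t],k)$.

Let $(t_0,\dots,t_\mu)$ maximize $\Phi$ over $T^{\mu+1}$. This tuple is 1-stable on $T$. For each $i$, partition $P$ according to an optimal $k$-center clustering of $P[t_i]$. The common refinement of these partitions has at most $k^{\mu+1}$ parts. By Lemma 2.2, each part $U$ satisfies $\mathrm{r}(U[t])\le(\mu+1)w(t)$ for all $t\in T$, a contradiction. $\square$

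Since $\mu+1\le 2^{\mu+1}-1$, this proves the existence theorem of [H].

As observed in [H], the number of clusters cannot be reduced. On the line, take the $k^{\mu+1}$ polynomials of degree at most $\mu$ whose values at $0,\dots,\mu$ lie in $\{1,\dots,k\}$. The optimal radius is zero at each of these times, so no two of the points can share a cluster.

**Remark 2.4.** Theorem 3.8 of [H] assumes an algorithm for "$(c,m,k)$-stabbing" and produces, with no time bound, a $((c+1)^{\mu+1}-1,\,m^{\mu+1},\,k)$-static clustering. Applied to the stationary set $P[t]$, that assumption gives $r_{\rm opt}(P[t],m)\le c\cdot r_{\rm opt}(P[t],k)$. So Theorem 2.3, with $m$ in place of $k$, gives the factor $c(\mu+1)\le(c+1)^{\mu+1}-1$. Such a clustering can be found by testing all partitions, since each test is a decidable first-order statement over the reals [T].

## 3. Computing the Clustering

In this section we find a stable tuple for a small random sample, and use it to cluster nearly all of $P$. We assume $\mu\ge1$. For $\mu=0$, the algorithm of Gonzalez already gives a $(2,k,k)$-static clustering in $O(nk)$ time.

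We work in the real RAM, with $d$ and $\mu$ constant as in [H]. By Tarski's theorem [T], every first-order formula over the reals can be converted into an equivalent Boolean combination of polynomial sign conditions on its free variables. A formula of constant size can therefore be evaluated in $O(1)$ time. Numbers defined by such formulas, such as roots of polynomials, are stored by their definitions.

**Definition 3.1.** A *discrete cover* of a finite set $X$ is a cover by at most $k$ balls that are centered in $X$, and whose common radius is the distance between two (possibly equal) points of $X$. The *signature* of a moving set $S$ at time $t$ is the ordering, with ties, of the distances $\|p[t]-q[t]\|$ for $p,q\in S$.

The algorithm of Gonzalez starts from any point, and adds a point farthest from the current centers until it has $k$ centers or has exhausted $X$. It only compares distances, and it returns a discrete cover. If the radius of this cover is $\rho>0$, then the centers and a farthest remaining point are $k+1$ points at pairwise distance at least $\rho$. Two of them share an optimal ball, so $\rho\le2r_{\rm opt}(X,k)$.

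**Lemma 3.2.** *Given $s$ moving points, one can cut the time axis at $O(s^4)$ points, in $O(s^5)$ time, so that the signature is constant on each remaining open interval.*

*Proof.* There are $O(s^4)$ differences of two squared distances, and each is a polynomial of degree at most $2\mu$. Sort the real roots of those that are not identically zero. $\square$

The next lemma uses the greedy-and-exchange method of Awerbuch and Kleinberg [AK]. In our setting the greedy phase produces *weighted Leja points* (see [JWZ]).

**Lemma 3.3.** *Let $S$ be a nonempty set of at most $s$ moving points, and let $\delta>0$. There is a weight $w$ with*

$$
w(t)\le 2r_{\rm opt}(S[t],k)+\delta(1+t^2)^\mu
$$

*for which one can compute, in $O(s^5k)$ time, a tuple $(t_0,\dots,t_\mu)$ that is $\frac32$-stable on $\mathbb{R}$, together with a discrete cover of each $S[t_i]$ of radius at most $w(t_i)$.*

*Proof.* Let $J$ be the closure of an interval from Lemma 3.2. The algorithm of Gonzalez, with ties broken by index, makes the same choices throughout the interior of $J$. One run therefore yields centers and a pair $a,b\in S$ that give, at each interior time $t$, a discrete cover of $S[t]$ of radius $\|a[t]-b[t]\|\le2r_{\rm opt}(S[t],k)$. By continuity this also holds at the endpoints. All the runs together take $O(s^5k)$ time. Put

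$$
w_J(t)=\|a[t]-b[t]\|+\delta(1+t^2)^\mu,\qquad w(t)=\min_{J\ni t}w_J(t).
$$

At any time $t$, an interval attaining this minimum supplies the required cover.

Let $f\ne0$ be a polynomial of degree at most $\mu$. Each function $|f|/w_J$ is continuous and tends to zero at infinity, so it has a leftmost maximizer on $J$. By scanning the intervals, we can thus maximize $|f|/w$ over $\mathbb{R}$ in $O(s^4)$ time.

For $j=0,\dots,\mu$ in turn, let $f_j(t)=\prod_{i<j}(t-t_i)$, let $t_j$ maximize $|f_j|/w$, and let $M_j>0$ be the maximum. Then $\Phi(t_0,\dots,t_\mu)=M_0\cdots M_\mu$. Since $f_j$ is monic of degree $j$, Vandermonde's identity shows that every tuple satisfies

$$
\Phi(u_0,\dots,u_\mu)=\Bigl|\det\bigl(f_j(u_i)/w(u_i)\bigr)_{i,j}\Bigr|\le(\mu+1)!\,M_0\cdots M_\mu. \tag{2}
$$

Now maximize (1) over $t$, for each $i$. If some maximum exceeds $\frac32$, replace that $t_i$ by the maximizer and repeat. By (2), there are at most $\log_{3/2}((\mu+1)!)=O(1)$ replacements. The final tuple is $\frac32$-stable. $\square$

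We also need a standard $\varepsilon$-net estimate; compare [HW] and [H, Lemma 2.5].

**Lemma 3.4.** *Let $k=O(n^{1/8})$ and $\eta=n^{-1/15}/(\mu+1)$. Let $S$ consist of $s=\lceil n^{1/5}\rceil$ independent uniform draws from a nonempty set $Q\subseteq P$. With probability $1-o(1)$, for all $t$ simultaneously, every discrete cover of $S[t]$ misses fewer than $\eta|Q|$ points of $Q$ at time $t$.*

*Proof.* The subset of $Q$ missed by such a cover is determined by the centers, the pair defining the radius, and the signature of $Q$ at time $t$. By Lemma 3.2, it belongs to a family of $O(n^k\cdot n^2\cdot n^4)$ subsets that does not depend on $S$. It is also disjoint from $S$. A fixed subset with at least $\eta|Q|$ points is disjoint from $S$ with probability at most $e^{-\eta s}$. So the probability of failure is at most

$$
O(n^{k+6})\exp\bigl(-n^{2/15}/(\mu+1)\bigr)=o(1),
$$

because $\frac{2}{15}>\frac18$. $\square$

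**Theorem 3.5.** *Let $P$ be a set of $n$ moving points in $\mathbb{R}^d$ with degree of motion $\mu\ge1$, and let $k=O(n^{1/8})$. A $(3(\mu+1),\,15k^{\mu+1},\,k)$-static clustering of $P$ can be computed in $O(nk)$ expected time.*

*Proof.* Fix $\delta>0$ for the moment. Start with $Q=P$, and repeat the following round until $Q$ is empty.

1. Draw $S$ from $Q$ as in Lemma 3.4.
2. Apply Lemma 3.3 to $S$, obtaining times $t_0,\dots,t_\mu$ and covers $\mathcal{C}_0,\dots,\mathcal{C}_\mu$.
3. For each $p\in Q$ and each $i$, look for the first ball of $\mathcal{C}_i$ that contains $p[t_i]$. If all $\mu+1$ balls exist, label $p$ by their indices.
4. If fewer than $n^{-1/15}|Q|$ points are unlabeled, output each class of equally labeled points as a cluster, and remove these points from $Q$. Otherwise, discard the round.

*Size and time.* A round takes $O(s^5k+nk)=O(nk)$ time, using radix sort to group the labels. By Lemma 3.4, it is accepted with probability at least $\frac12$ once $n$ exceeds a constant. (For smaller $n$, take $S=Q$.) After at most 15 accepted rounds $Q$ is empty, and each of them outputs at most $k^{\mu+1}$ clusters.

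*Quality.* A cluster $U$ satisfies $\mathrm{r}(U[t_i])\le w(t_i)$ for the times and the weight of its round. Since $S\subseteq P$, Lemma 2.2 gives

$$
\mathrm{r}(U[t])\le\tfrac32(\mu+1)\bigl(2r_{\rm opt}(P[t],k)+\delta(1+t^2)^\mu\bigr)\qquad\text{for all }t\in\mathbb{R}. \tag{3}
$$

*Removing $\delta$.* We treat $\delta$ as a symbolic perturbation, in the spirit of [EM]. Each time computed in a round comes from $O(1)$ nested maximizations, each over a single interval $J$. So every test involving $\delta$ is a constant-size formula $\psi(\delta)$ in $\delta$ and $O(1)$ input coefficients. By Tarski's theorem, its truth value is the same for all sufficiently small $\delta>0$. We use that value, which we find in $O(1)$ time by evaluating

$$
\exists\,\delta_0>0\ \ \forall\,\delta\in(0,\delta_0):\ \psi(\delta).
$$

A terminating run makes finitely many tests. It therefore coincides with the ordinary run, on the same random choices, for every sufficiently small $\delta>0$. Its output satisfies (3) for all such $\delta$, and hence also for $\delta=0$. $\square$

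For $\mu\ge1$ we have $3(\mu+1)\le3^{\mu+1}-1$ and $15k^{\mu+1}\le(15k)^{\mu+1}$, so this proves [H, Theorem 4.8]. The finer clustering of [H, Theorem 5.1], from which the coresets of that paper are obtained, also follows.

**Corollary 3.6.** *For $0<\varepsilon<1$ and $k=O(n^{1/8})$, an $(\varepsilon,\,O((k/\varepsilon^d)^{\mu+1}),\,k)$-static clustering of $P$ can be computed in $O(nk/\varepsilon^d)$ expected time.*

*Proof.* Let $\alpha=\varepsilon/(3\mu+3)$. Before step 3, use a grid to cover each ball by $O(1/\varepsilon^d)$ balls with $\alpha$ times its radius, and label with these balls instead. Stability is unchanged when $w$ is replaced by $\alpha w$, so the right side of (3) is multiplied by $\alpha$. For $\mu=0$, subdivide the cover of Gonzalez in the same way. $\square$

## 4. Conclusions

The static clustering theorem follows from one interpolation estimate, and the exponent in $k^{\mu+1}$ is the number of interpolation nodes.

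Section 2 uses no property of the Euclidean norm beyond the norm axioms, so Theorem 2.3 holds in every normed space. We do not know whether the factor $\mu+1$ is the best possible with $k^{\mu+1}$ clusters, or whether Theorem 3.5 can be derandomized within the same time bound.
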